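\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\renewcommand{\P}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pick}{\operatorname{pick}}

\title{Unavoidable Leakage in Bayesian Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Elder's Bayesian formulation of adaptive data analysis, the analyst and the curator share a prior, so the analyst lacks the secret knowledge that fingerprinting attacks use. Elder showed that she can still find out what the curator knows, provided that his answers are obfuscated posterior means. We ask whether a better curator could protect his data. Against static queries he can: answering from one posterior sample is accurate and reveals nothing about who is in the data set.

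We show that one step of adaptivity makes every accurate curator leak, even a computationally unbounded one. Our model is a linear regression whose records carry random $\ell$-bit names. An analyst who knows only the prior asks $q=O(\eps^2n^3\ell^2)$ counting queries in two rounds, and from any $\eps$-accurate answers she recovers the names of $\Omega(1/\eps^2)$ of the curator's $n$ records. With polynomially more queries she recovers $\Omega(\eps^{-2}\log q)$ names. This is the static sample complexity, and it is optimal up to a constant factor, as is the number of rounds. The analyst does no tracing herself. The records outside the sample do it for her, and the second round polls them.
\end{abstract}

\section{Introduction}

Adaptive data analysis studies what happens when the questions put to a data set depend on its earlier answers. Since the work of Dwork et al.\ \cite{DFHPRR} and Bassily et al.\ \cite{BNSSSU}, the main defense has been secrecy: an analyst who learns little about the sample cannot overfit to it. The lower bounds of Hardt and Ullman \cite{HU} and Steinke and Ullman \cite{SU15} show where secrecy ends. After $O(n^2)$ accurate answers, their analyst has identified most of the $n$ records.

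That analyst knows the whole population from the start. Elder \cite{Elder} objected to this advantage and removed it by drawing the population from a public prior. His main theorem is an attack with $O(n^4\log n)$ queries that survives the change. It first extracts the curator's knowledge from his answers and then turns that knowledge against him. The lesson Elder draws concerns the first step: noise, rounding and proxy distributions all leak.

His attack covers curators who answer each query from its prior law and its posterior mean. The leak could therefore be a defect of this family. A curator who knows everything the analyst knows can rehearse her attack in advance, and one might expect him to find accurate answers that tell her nothing about his sample.

In Theorem \ref{main}, we show that there is a model where he cannot. We also determine, up to a constant factor, how many records he must give up once the number of queries is a large enough polynomial.

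\subsection{The Extraction Problem}

We use Elder's classification models. A \emph{record} is a pair $x=(y,z)$ consisting of a \emph{name} $y\in\Y=\{0,1\}^\ell$ and a label $z\in\Z$. Under every distribution in the support of the prior, the name is uniform. We write $p(f)$ for $\E_{x\sim p}f(x)$, and we follow Elder in calling the curator ``he'' and the analyst ``she.''

\begin{center}\fbox{\begin{minipage}{4.9in}
\textbf{Bayesian Adaptive Data Analysis: Extraction Version}

Both players know $n$, $q$, $\eps$ and a prior $\P$ over distributions on $\X=\Y\times\Z$.

A distribution $p\sim\P$ is drawn and shown to neither player.

The curator gets $n$ independent records from $p$. Let $S$ be their set of names.

The analyst asks at most $q$ queries $f:\X\to[0,1]$.

An answer $a$ to $f$ is $\eps$-accurate if $|a-p(f)|<\eps$.

Finally, the analyst outputs a list of at most $n$ names.

The members of $S$ on her list are \emph{exposed}.
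\end{minipage}}\end{center}

A \emph{two-round} analyst submits one batch of queries, reads the answers, and submits one more batch. A curator is any randomized strategy. He may know the analyst's algorithm, although he cannot foresee her coin flips.

We assume throughout that $\ell\ge6\log_2n$. Blind guessing then exposes a name with probability at most $n^22^{-\ell}\le n^{-4}$. The names in the sample are independent of $p$, so even complete knowledge of the population would not improve on this. Accuracy is measured only against $p$, so nothing in the rules asks the curator to say anything about $S$.

\subsection{Static Data Analysis}

If all queries come in one batch, he does not have to. Write
\[
n_s=\left\lceil 2\eps^{-2}\ln(4q/\delta)\right\rceil
\]
for the usual static sample complexity at failure probability $\delta$.

\begin{prop}\label{static}
Suppose the curator draws one distribution $p'$ from his posterior and answers every query $f$ with $p'(f)$. Then the transcript is independent of the names in his sample. If the queries are static and $n\ge n_s$, all answers are $\eps$-accurate with probability at least $1-\delta$.
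\end{prop}
\begin{proof}
By Bayes' rule, the sample has the same joint law with $p'$ as with $p$. The names are independent of $p$, hence of $p'$, and the transcript is a function of $p'$ and the analyst's coins. By Hoeffding's inequality, each of $p(f)$ and $p'(f)$ differs from the empirical mean of a fixed query by $\eps/2$ or more with probability at most $2e^{-n\eps^2/2}$. Now take a union bound.
\end{proof}

So in every model, exponentially many static queries can be answered with no leakage of names at all. Any attack on all curators has to be adaptive.

\subsection{Previous Attacks}

Known attacks on general curators start from information that our analyst does not have. The reconstruction attack of Dinur and Nissim \cite{DN} is given the identities in the sample and recovers their secret bits. Fingerprinting attacks \cite{Tardos,BUV,HU,SU15,LT} are given the population, as is the recent attack on deterministic curators by Cohen et al.\ \cite{CKMSST}. The tracing attack of Dwork et al.\ \cite{DSSUV} needs less, but it is still handed the target's record and a reference record. Brown et al.\ \cite{BBFST} prove that accurate learners must memorize their data, with the information measured conditionally on the true distribution.

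One cannot simply move this knowledge into the public prior, because the curator would then have it too. If he is told the population, he can ignore his sample.

The two closest results do treat the players symmetrically, but they restrict the curator. One is Elder's theorem. The other is due to Nissim, Stemmer and Tsfadia \cite{NST}, who use public-key cryptography to run the fingerprinting attack against polynomial-time curators. We know of no earlier attack that forces an unrestricted curator to expose a record to an analyst who holds only the prior.

We borrow several tools. The identity behind Lemma \ref{weights}(c) is the Gaussian form of the fingerprinting lemma, or score attack \cite{DSSUV,CWZ}. Gaining a logarithm by keeping only the largest answers is an idea of Steinke and Ullman \cite{SU17}. Our features satisfy the restricted isometry property of Cand\`es and Tao \cite{CT}, and compressed sensing was brought to privacy attacks by Dwork, McSherry and Talwar \cite{DMT}. The last step uses correlated sampling \cite{KT,Hol}. The new ingredient is a model in which almost any single record outside the sample can trace the curator, although the $n$ records inside it do not let him hide.

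\subsection{Summary of Results}

In Section \ref{defenses}, we check what the standard defenses achieve against two rounds. Noise protects every name for about $\eps^2n^2\ell$ queries. For any number of queries, a curator who reads only $2n_s$ records loses at most those.

In Sections \ref{model} and \ref{extracting}, we show that the second, rather crude, defense is eventually the best possible.

\begin{thm}[Informal, see Theorem \ref{main}]
Let $q_0=\eps^2n^3\ell^2$. For $q$ between a large constant multiple of $q_0$ and $e^{\eps^2n}$, there is a model in which a two-round analyst forces every $\eps$-accurate curator to expose $\Omega(\eps^{-2}\log(q/q_0))$ names. Almost every name on her list is correct.
\end{thm}

For constant $\delta$ and $n\ge2n_s$, the number of names that an analyst can force out in the worst model is therefore as follows.
\begin{center}
\begin{tabular}{lll}
Rounds & Queries & Names exposed\\\hline
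one & any $q$ & $0$\\
two & $q\log q\ll\eps^2n^2\ell$ & $0$\\
two & $q\gg q_0$ & $\Omega(1/\eps^2)$\\
two & $q\ge q_0^{1+\gamma}$, for fixed $\gamma>0$ & $\Theta(n_s)$
\end{tabular}
\end{center}
For example, take $\ell=O(\log n)$ and a curator who promises the best accuracy his sample allows, so that $n=\Theta(n_s)$. Then $n^{2+\gamma}$ queries expose a constant fraction of his sample.

Corollary \ref{efficient} gives a polynomial-time version of the attack. At constant accuracy it uses $\tilde O(n^4)$ queries, the same number as Elder's. Section \ref{disc} discusses what remains open, chiefly the gap between $n^2$ and $n^3$ queries.

\section{Noise and Sample Splitting}\label{defenses}

Both defenses use separate records for the two rounds. Each batch is then independent of the records that answer it, and Hoeffding's inequality applies.

\begin{prop}\label{noise}
Suppose $n\ge2n_s$ and $q\ln(4q/\delta)\le\eps^2n^2\ell/720$. In every model there is a curator who, against any two-round analyst, is $\eps$-accurate with probability $1-\delta$ and exposes no name with probability $1-1/n$.
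\end{prop}
\begin{proof}
He uses $h=\lfloor n/2\rfloor\ge n/3$ records per round and adds independent $N(0,s^2)$ noise to each empirical mean, where $s^2=\eps^2/(8\ln(4q/\delta))$. Each sampling error and each noise term is below $\eps/2$ except with probability $\delta/2q$, which gives accuracy.

Suppose he instead used an independent copy in place of the $i$th record. The list would then contain the $i$th name with probability at most $n2^{-\ell}$. The replacement moves each empirical mean by at most $1/h$. Hence the likelihood ratio of the real transcript to the modified one has second moment at most $\exp(q/(hs)^2)\le e^{\ell/10}\le2^{\ell/6}$. By Cauchy--Schwarz and a union bound over $i$, some name is exposed with probability at most $n(n2^{-5\ell/6})^{1/2}\le1/n$.
\end{proof}

\begin{prop}\label{split}
Suppose $n\ge2n_s$. In every model there is a curator who, against any two-round analyst, is $\eps$-accurate with probability $1-\delta$ and exposes at most $2n_s$ names with probability $1-n^{-4}$.
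\end{prop}
\begin{proof}
He answers each round with empirical means over $n_s$ new records. The names of the remaining records are independent of the list.
\end{proof}

\section{Building a Challenging Model}\label{model}

We need two properties that pull in opposite directions. To the curator, the labels should look like independent noisy copies of the quantities he must estimate. He then has to let their noise into his answers. To the population as a whole, the same noise should be redundant, so that records he has never seen can recognize it. As in Elder's construction, an error-correcting code provides both. Ours is a random linear code over the reals.

\subsection{The Regression Model}

Assume that $\eps\le1/60$ and $1\le\ln q\le\eps^2n$. Let $K\ge200$ be a constant, to be chosen in terms of $\delta$, and set
\[
D=200n\ell,\qquad T=\lceil K\eps^2n^2\ell D\rceil,\qquad Q=\lfloor q/2\rfloor,\qquad\Lambda=\ln\frac QT,\qquad\sigma=\frac{60\eps}{\sqrt\Lambda}.
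\]
When $q/q_0$ is large enough in terms of $K$, we have
\begin{equation}\label{params}
D\ge200n\ell,\qquad T\ge n\ell D,\qquad 6\le\Lambda\le\eps^2n,\qquad Q\le e^n,\qquad nT=o(2^\ell).
\end{equation}
Here and below, $o(\cdot)$ refers to $n\to\infty$ with $K$ fixed, uniformly in the other parameters and in the curator.

\begin{defn}[Regression model]
Fix a public \emph{table} of feature vectors $\psi_t(y)\in\R^D$, one for each $t\in[Q]$ and $y\in\Y$. The prior draws independent intercepts $\theta_t\sim N(0,\sigma^2)$ and slopes $W_t\sim N(0,I_D)$. A record from the resulting distribution $p$ has a uniform name $y$ and the label $z\in\R^Q$ given by
\[
z_t=\theta_t+\langle\psi_t(y),W_t\rangle.
\]
\end{defn}

The first round will consist of the $Q$ counting queries $f_t(y,z)=1[z_t>0]$.

\subsection{What One Record Knows}

Call $C\subseteq\Y$ a \emph{candidate set} if $1\le|C|\le2n$. Let $\Psi_{t,C}$ be the $|C|\times D$ matrix with rows $\psi_t(u)$ for $u\in C$, and let
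\[
M_{t,C}=(\Psi_{t,C}\Psi_{t,C}^\top)^{-1}\Psi_{t,C}.
\]
Thus $M_{t,C}W_t$ lists the least-squares coefficients of $W_t$ on the features of $C$. For a set $A\subseteq[Q]$ of size $T$ and a record $x=(y,z)$, define
\[
\beta_C=\frac1T\sum_{t\in A}M_{t,C}W_t,\qquad\qquad\hat\beta_C(x)=\frac DT\sum_{t\in A}z_t\,M_{t,C}\psi_t(y).
\]
We regard both as vectors in $\R^\Y$ that vanish outside $C$. The first depends on the hidden slopes. The second replaces $W_t$ by the crude estimate $Dz_t\psi_t(y)$, so it can be computed from a single record.

Let $K_1\ge1$ be an absolute constant, fixed in Appendix A, and put
\[
\Delta=K_1\sqrt{\frac{Dn\ell}T}\le\frac{K_1}{\eps\sqrt{Kn}}.
\]
A name $y$ is \emph{reliable for $A$} if its record $x$ satisfies $\|\hat\beta_C(x)-\beta_C\|_2\le\Delta$ for every candidate set $C$ not containing $y$. Let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{table}
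For large $n$, there is a table such that
\begin{enumerate}[(i)]
\item for all $t$ and all candidate sets $C$, the singular values of $\Psi_{t,C}$ lie in $[1-\mu,1+\mu]$, where $\mu=5\sqrt{n\ell/D}\le1/2$,
\end{enumerate}
and such that, with probability $1-o(1)$ over the prior,
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item for all $t$, the number $s_t=\|W_t\|_2/\sqrt D$ lies in $[1/2,2]$, and $|p(f_t)-\Phi(\theta_t/s_t)|\le\eps$;
\item for every $A$ of size $T$, at most $3nT$ names are not reliable for $A$.
\end{enumerate}
\end{lem}

A Gaussian table works, as we prove in Appendix A. It matters that (iii) holds for every $A$, because $A$ will be chosen from the answers of a curator who has read the table. From now on we fix such a table. By (i), $\|M_{t,C}\|\le2$.

We will repeatedly use Gaussian concentration in the following form. If $V$ is a centered Gaussian vector in $\R^m$ with covariance at most $v^2I$, then
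\begin{equation}\label{gauss}
\Pr\left[\|V\|_2>v(\sqrt m+r)\right]\le e^{-r^2/2}.
\end{equation}
For union bounds, there are at most $\binom QT\le e^{T(\Lambda+1)}$ sets $A$, and at most $2^{\ell(2n+1)}\le e^{3n\ell}$ pairs of a name and a candidate set.

\section{Extracting Names from Any Curator}\label{extracting}

The attack has three parts. The first round makes the curator commit to a vector of weights on his own records. Almost every record outside the sample can then decode this vector. The second round collects the result from them.

\subsection{The Curator's Weights}

The analyst asks $f_1,\dots,f_Q$ and lets $A$ be the indices of the $T$ largest answers, breaking ties by index. We call $\beta=\beta_S$ the curator's \emph{weights}. They are defined for every curator, and we assume nothing about how he computes his answers.

\begin{lem}\label{weights}
For every curator, the following hold with probability $1-o(1)$.
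\begin{enumerate}[(a)]
\item $\|\beta\|_2\le5\sqrt\Lambda$.
\item $\|\beta_C-\beta\|_2\le\Delta$ for every candidate set $C\supseteq S$.
\item If all first-round answers are $\eps$-accurate, then $\|\beta\|_1\ge\Lambda/(500\eps)$.
\end{enumerate}
\end{lem}
\begin{proof}
Condition on the names in the sample and on the curator's coins. These are independent of $(\theta,W)$. The set $A$ is now a function of the vectors
\[
X_t=\theta_t\one+\Psi_{t,S}W_t,\qquad t\in[Q],
\]
which hold the labels he has seen.

(a) For a fixed $A$, the vector $\beta_S$ is a centered Gaussian with covariance at most $(4/T)I$. Apply \eqref{gauss} with $r=2\sqrt{T\Lambda}$ and take a union bound over $A$. Except with probability $e^{T(\Lambda+1)-2T\Lambda}\le e^{-5T}$, we get $\|\beta\|_2\le2+4\sqrt\Lambda\le5\sqrt\Lambda$.

(b) Fix $C\supseteq S$, and let $\Pi_t=\Psi_{t,S}^\top M_{t,S}$ be the orthogonal projection onto the span of the features of $S$. The matrix $M_{t,C}\Psi_{t,S}^\top$ is the inclusion of $\R^S$ in $\R^C$, so $M_{t,C}\Pi_t$ is $M_{t,S}$ padded with zero rows. Therefore
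\[
\beta_C-\beta=\frac1T\sum_{t\in A}M_{t,C}(I-\Pi_t)W_t.
\]
The Gaussian vectors $(I-\Pi_t)W_t$ are uncorrelated with $X_1,\dots,X_Q$, and hence independent of $A$. Given $A$, the difference is thus a centered Gaussian with covariance at most $(4/T)I$. Apply \eqref{gauss} with $r=3\sqrt{n\ell}$ and take a union bound over $C$. With probability $1-o(1)$, every difference has norm at most $9\sqrt{n\ell/T}\le\Delta$.

(c) Consider
\[
U_t=\one^\top M_{t,S}W_t-\theta_t/\sigma^2.
\]
Its covariance with $X_t$ is $\one^\top M_{t,S}\Psi_{t,S}^\top-\one^\top=0$. So the $U_t$ are also independent of $A$. They are independent centered Gaussians with variance at most $4n+\sigma^{-2}\le5n$. Since $T\ge n^2$, their average over $A$ is at least $-0.03$ with probability $1-o(1)$. In that case
\begin{equation}\label{mass}
\|\beta\|_1\ge\one^\top\beta\ge\frac1{T\sigma^2}\sum_{t\in A}\theta_t-0.03.
\end{equation}

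It remains to see that accuracy makes the selected intercepts large. For $\Lambda\ge6$, a standard normal exceeds $\sqrt\Lambda$ with probability at least $2e^{-\Lambda}=2T/Q$. By a Chernoff bound, with probability $1-o(1)$ at least $T$ indices have $\theta_t\ge\sigma\sqrt\Lambda=60\eps$. Assume this, Lemma \ref{table}(ii), and accuracy. Because $30\eps\le1/2$, each of these indices gets an answer of at least
\[
\Phi(30\eps)-2\eps\ge\tfrac12+8\eps.
\]
So every $t\in A$ gets such an answer, and $\Phi(\theta_t/s_t)\ge\frac12+6\eps$. Since $\Phi'\le0.4$, this gives $\theta_t\ge15\eps s_t\ge7.5\eps$. Now \eqref{mass} and $\Lambda/\eps\ge360$ give
\[
\|\beta\|_1\ge\frac\Lambda{480\eps}-0.03\ge\frac\Lambda{500\eps}.\qedhere
\]
\end{proof}

Call the first round \emph{typical} if its answers are $\eps$-accurate and Lemmas \ref{table}(iii) and \ref{weights}(a)--(c) hold. After a typical round, define a distribution on $S$ by $\pi(u)=|\beta(u)|/\|\beta\|_1$. Parts (a) and (c) say that it is spread over many names:
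\begin{equation}\label{spread}
\sum_u\pi(u)^2\le2500^2\,\frac{\eps^2}\Lambda.
\end{equation}

\subsection{Decoding with One Record}

A record does not know $S$, and we have no control over $\beta_C$ when $C$ misses part of $S$. In particular, a large coefficient on a name does not show that the name is in the sample. What distinguishes $S$ is that adding more names to it leaves the coefficients almost unchanged. The decoder looks for any set with this property.

\begin{defn}
A set $B\subseteq\Y$ with $1\le|B|\le n$ is \emph{stable} for a record $x=(y,z)$ if $y\notin B$ and
\[
\|\hat\beta_C(x)-\hat\beta_B(x)\|_2\le4\Delta
\]
for every candidate set $C\supseteq B$ not containing $y$. Let $b_x=\hat\beta_B(x)$ for the first stable $B$ in some fixed order, and let $\pi_x(u)=|b_x(u)|/\|b_x\|_1$. If there is no stable set or $b_x=0$, let $\pi_x$ be uniform.
\end{defn}

The map $x\mapsto\pi_x$ depends only on the table and on $A$, so the analyst can use it in her queries.

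\begin{lem}\label{decode}
Let $0<\eta<1$ and $K\ge(750K_1/\eta)^2$. After a typical first round, every record $x$ whose name is reliable for $A$ and outside $S$ satisfies $d_{TV}(\pi_x,\pi)\le\eta$.
\end{lem}
\begin{proof}
Let $y$ be the name of $x$. By reliability and Lemma \ref{weights}(b), we have $\|\hat\beta_C(x)-\beta\|_2\le2\Delta$ for every candidate set $C\supseteq S$ not containing $y$. Hence $S$ is stable. If $B$ is any stable set, then comparing through $C=B\cup S$ gives
\[
\|\hat\beta_B(x)-\beta\|_2\le4\Delta+2\Delta.
\]
The difference is supported on at most $2n$ names, so
\[
\|b_x-\beta\|_1\le6\Delta\sqrt{2n}\le\frac{9K_1}{\eps\sqrt K}\le\frac{6\eta}{500\eps}\le\eta\|\beta\|_1.
\]
Taking absolute values does not increase this relative error, and normalizing at most doubles it. So $\|\pi_x-\pi\|_1\le2\eta$.
\end{proof}

\subsection{Polling the Population}

Nearly every record now holds nearly the same distribution on names. A query of constant tolerance cannot detect its individual probabilities, which may be as small as $1/n$. We therefore have the records agree on a single draw from it.

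\begin{fact}[Correlated sampling \cite{KT,Hol}]\label{corr}
There are a random seed $\omega$ and a map $\pick$ such that, for all distributions $\nu,\nu'$ on $\Y$, the name $\pick(\nu,\omega)$ has law $\nu$ and
\[
\Pr_\omega[\pick(\nu,\omega)\ne\pick(\nu',\omega)]\le2d_{TV}(\nu,\nu').
\]
\end{fact}
For instance, let the $\omega_u$ be independent standard exponentials and pick the name minimizing $\omega_u/\nu(u)$.

After the first round, the analyst draws independent seeds $\omega_1,\dots,\omega_k$. For each $j\in[k]$ and $i\in[\ell]$, she asks the counting query
\begin{equation}\label{poll}
x\mapsto\text{the $i$th bit of }\pick(\pi_x,\omega_j).
\end{equation}
She rounds the $\ell$ answers for seed $\omega_j$ to bits, and the resulting string is the $j$th name on her list.

\begin{thm}\label{main}
For every $0<\delta<1$ there are constants $c_\delta,C_\delta>0$ with the following property. Let $n\ge C_\delta$, $\ell\ge6\log_2n$ and $0<\eps\le1/60$, and put $q_0=\eps^2n^3\ell^2$. Suppose that $q\ge C_\delta q_0$ and $1\le\ln q\le\eps^2n$, and let
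\[
k=\left\lceil\frac{c_\delta}{\eps^2}\ln\frac q{q_0}\right\rceil.
\]
In the regression model, there is a two-round analyst who asks at most $q$ counting queries and lists $k$ names. Against every curator, with probability at least $1-\delta$, either some answer is not $\eps$-accurate or her list contains at least $(1-\delta)k$ distinct names from the sample.
\end{thm}

\begin{proof}
Let $\eta=\delta^2/26$, $K=(750K_1/\eta)^2$ and $c_\delta=\eta/(2\cdot2500^2)$. For large $C_\delta$, the relations \eqref{params} hold and $\Lambda\ge\frac12\ln(q/q_0)$. We have $k\le n$, so the analyst asks $Q+k\ell\le q$ queries.

By Lemmas \ref{table} and \ref{weights}, the first round is either inaccurate or typical, except with probability $o(1)\le\delta/2$. Condition on $p$, the sample, and a typical first round. The seeds are independent of all of this.

Let $u_j=\pick(\pi,\omega_j)$. These are independent draws from $\pi$, so they lie in $S$. Let $\rho_j$ be the probability, over $x\sim p$, that $\pick(\pi_x,\omega_j)\ne u_j$. The names that are unreliable or in $S$ have total mass at most $(3nT+n)2^{-\ell}$, which is at most $\eta$ for large $n$. By Lemma \ref{decode} and Fact \ref{corr},
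\[
\E\rho_j\le\eta+2\eta.
\]

Call $j$ \emph{wasted} if $\rho_j>1/4$ or $u_j\in\{u_1,\dots,u_{j-1}\}$. The first event has probability at most $12\eta$ by Markov's inequality. By \eqref{spread}, the second has probability at most $(k-1)2500^2\eps^2/\Lambda\le\eta$. By Markov's inequality again, more than $\delta k$ indices are wasted with probability at most $13\eta/\delta=\delta/2$.

If $j$ is not wasted, the true value of each query \eqref{poll} is within $1/4$ of the corresponding bit of $u_j$. Any $\eps$-accurate answers therefore round to $u_j$. These names are distinct members of $S$.
\end{proof}

If $q\ge q_0^{1+\gamma}$, then $\ln(q/q_0)\ge\frac\gamma{1+\gamma}\ln q$, so $k=\Omega(n_s)$ for fixed $\gamma$ and $\delta$. By Proposition \ref{split}, no model and no two-round analyst can improve on this by more than a constant factor.

Evaluating the queries \eqref{poll} involves a search over candidate sets. With longer feature vectors, plain correlations are enough.

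\begin{cor}\label{efficient}
Theorem \ref{main} also holds with $q_0=\eps^4n^4\ell^2$ and an efficient analyst. Given the table, she runs, and each of her queries can be evaluated, in $\mathrm{poly}(q,2^\ell)$ arithmetic operations. This is $\mathrm{poly}(n)$ when $q=\mathrm{poly}(n)$ and $\ell=O(\log n)$.
\end{cor}
\begin{proof}
Take $D=\lceil K\eps^2n^2\ell\rceil$ and define the other parameters by the same formulas. Then $T=O(K^2q_0)$ and \eqref{params} still holds. The proofs of Lemmas \ref{table} and \ref{weights} use nothing else about the value of $D$.

A record $x=(y,z)$ now gives each name $u\ne y$ the score
\[
e(u)=\frac DT\sum_{t\in A}z_t\langle\psi_t(u),\psi_t(y)\rangle.
\]
Let $B$ be the $n$ names with the largest $|e(u)|$, and let $b_x$ be the restriction $e_B$.

The restriction $e_C$ is $\hat\beta_C(x)$ with $\Psi_{t,C}$ in place of $M_{t,C}$. The proof of Lemma \ref{table}(iii) uses only that $M_{t,C}$ is determined by the features of $C$ and has norm at most $2$, and both are true of $\Psi_{t,C}$. So we may assume that all but $3nT$ names $y$ satisfy $\|e_C-\beta'_C\|_2\le\Delta$ for all candidate sets $C\not\ni y$, where
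\[
\beta'_C=\frac1T\sum_{t\in A}\Psi_{t,C}W_t.
\]
By Lemma \ref{table}(i), $\|\Psi_{t,C}-M_{t,C}\|\le\max_{|s-1|\le\mu}|s-1/s|\le3\mu$. For fixed $A$ and $C$, the vector $\beta'_C-\beta_C$ is therefore a centered Gaussian with covariance at most $(9\mu^2/T)I$. Apply \eqref{gauss} with $r=2\sqrt{T\Lambda}$ and take a union bound over $A$ and $C$. With probability $1-o(1)$, all of these vectors have norm at most $8\mu\sqrt\Lambda$.

Now let $y\notin S$ be one of the names above, and take $C=B\cup S$. With Lemma \ref{weights}(b), we get
\[
\|e_C-\beta\|_2\le2\Delta+8\mu\sqrt\Lambda=O\left(\frac{\sqrt\Lambda}{\eps\sqrt{Kn}}\right).
\]
The vector $e_B$ is a best $n$-sparse approximation to $e_C$, and $\beta$ is $n$-sparse. So $\|b_x-\beta\|_2\le2\|e_C-\beta\|_2$, and $\|b_x-\beta\|_1=O(\sqrt\Lambda/(\eps\sqrt K))$ with an absolute implied constant. For large $K$, this is at most $\eta\|\beta\|_1$ by Lemma \ref{weights}(c). This gives the conclusion of Lemma \ref{decode}, and the rest of the proof is unchanged.
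\end{proof}

\section{Discussion}\label{disc}

\subsection{Rehearsing the Attack}

The curator knows the decoder. He can hold some records back, run it on them, and predict which names his answers will expose. He can then drop those records, or perturb his answers to point at other names. The theorem covers all such strategies. A record that influences the answers, even as a check, is a member of $S$ like any other. Lemma \ref{weights}(c) says that the weight has to go somewhere, and Lemma \ref{weights}(b) says that it cannot go outside $S$.

\subsection{Leakage and Accuracy}

Theorem \ref{main} extends the extraction step of Elder's attack to all curators. It does not extend his second step, which forces a wrong answer, and by Proposition \ref{split} no two-round attack could. What it rules out is being accurate and keeping the sample secret at once. For example, the posterior sampling curator of Proposition \ref{static} keeps the names secret even under adaptivity, so he must become inaccurate by the second round.

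\subsection{Restricting Models}

Real labels are only a convenience. Clip each coordinate to $[-q,q]$ and round it up to a multiple of $1/q$. This preserves the values of the queries $f_t$ and only removes information from the curator. On the events of Appendix A, no label is clipped and each $\hat\beta_C(x)$ moves by at most $3D/q\le\Delta$, which we absorb by doubling $K_1$. So Theorem \ref{main} holds for a finite universe of dimension $\log|\X|=O(\ell+q\log q)$. Some large dimension is needed, since private multiplicative weights \cite{HR} is accurate and differentially private in low dimension.

\subsection{The Number of Queries}

We have not found the exact point at which the first name is lost. At constant accuracy and with $\ell=O(\log n)$, Proposition \ref{noise} and Theorem \ref{main} place it between $n^2$ and $n^3$ queries, up to logarithms. Our extra factor of $n$ arises because one label is correlated with another only at the scale $1/\sqrt D$. Making $D$ much smaller than $n$ would let the curator solve the regression exactly. We suspect that $n^3$ is the true threshold for two rounds, but we have no proof.

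\section{Conclusions}

Does a shared prior protect the curator's data? For static queries it protects the names completely. After one adaptive step, an analyst can make up for her lack of side information by having the population compute on the curator's earlier answers. The leak that Elder found in obfuscated posterior means therefore has a counterpart for every accurate curator. Given enough queries, each one must expose about as many records as static analysis needs in total, and he can do no better, up to a constant factor, than to read that many and leave the rest untouched.

\begin{thebibliography}{99}
\bibitem{BNSSSU} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem{BBFST} G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
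\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{CWZ} T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{CT} E. Cand\`es, T. Tao. Decoding by linear programming. IEEE Trans. Inform. Theory, 2005.
\bibitem{CKMSST} E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol.~1, 2001.
\bibitem{DN} I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
\bibitem{DFHPRR} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
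\bibitem{DMT} C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC 2007.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{Elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem{HR} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem{HU} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem{Hol} T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC 2007.
\bibitem{KT} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
\bibitem{LT} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
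\bibitem{NST} K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS 2023.
\bibitem{SU15} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
\bibitem{SU17} T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
\bibitem{Tardos} G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
\bibitem{Ver} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\end{thebibliography}

\section*{Appendix A: Constructing the Table}

Here we prove Lemma \ref{table}. We use two standard estimates.
\begin{itemize}
\item Let $m\le D$. The singular values of an $m\times D$ matrix with independent $N(0,1/D)$ entries all lie within $\sqrt{m/D}+r$ of $1$, except with probability $2e^{-Dr^2/2}$ \cite{DS}.
\item Let $(g_t,h_t)$ be $T$ independent centered Gaussian pairs, with $\operatorname{Var}g_t\le a^2$ and $\operatorname{Var}h_t\le b^2$. For $0<r\le T$, the average of $g_th_t-\E g_th_t$ has absolute value $O(ab\sqrt{r/T})$, except with probability $2e^{-r}$. This is Bernstein's inequality for products of subgaussian variables \cite[Sections 2.7--2.8]{Ver}.
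\end{itemize}

\begin{proof}[Proof of Lemma \ref{table}]
Draw all $\psi_t(y)$ independently from $N(0,I_D/D)$. We show that (i)--(iii) hold together with probability $1-o(1)$ over the table and $(\theta,W)$. By Markov's inequality, all but an $o(1)$ fraction of tables then satisfy the lemma. None of these events involves the curator, so one table serves against all curators.

For (i), apply the first estimate with $r=3\sqrt{n\ell/D}$. A union bound over $t$ and $C$ gives failure probability at most $2e^{n+3n\ell-4.5n\ell}=o(1)$.

For (ii), the same estimate with $m=1$ puts every $s_t$ in $[1/2,2]$ with probability $1-o(1)$. Given $(\theta,W)$, the value $p(f_t)$ is an average of $2^\ell$ independent indicators with mean $\Phi(\theta_t/s_t)$. By Hoeffding's inequality, some $t$ violates (ii) with probability at most $2Q\exp(-2^{\ell+1}\eps^2)$. This is $o(1)$, since $\eps^2\ge1/n$, $2^\ell\ge n^6$ and $Q\le e^n$.

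For (iii), first apply \eqref{gauss} to $(\theta_t)_{t\in A}$ with $r=2\sqrt{T\Lambda}$, and take a union bound over $A$. With probability $1-o(1)$,
\[
\sum_{t\in A}\theta_t^2\le9\sigma^2T\Lambda\le9T\qquad\text{for every $A$ of size $T$.}
\]
Fix $(\theta,W)$ with this property and with all $s_t\le2$. Only the table is random from here on.

Fix $A$, a candidate set $C$ and a name $y\notin C$, with record $x$. Let $F(y,C)$ be the event that $\|M_{t,C}\|\le2$ for all $t$ and yet $\|\hat\beta_C(x)-\beta_C\|_2>\Delta$. It depends only on the features of $C\cup\{y\}$. We claim that
\begin{equation}\label{oneuser}
\Pr\left[F(y,C)\mid\text{features of all names other than }y\right]\le e^{-10n\ell}.
\end{equation}
The conditioning fixes the matrices $M_{t,C}$, and we may assume that their norms are at most $2$. For a unit vector $v\in\R^C$, put
\[
g_t=D\langle M_{t,C}^\top v,\psi_t(y)\rangle,\qquad h_t=\langle W_t,\psi_t(y)\rangle.
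\]
These are independent centered Gaussian pairs with $\operatorname{Var}g_t\le4D$, $\operatorname{Var}h_t\le4$ and $\E g_th_t=\langle v,M_{t,C}W_t\rangle$. Since $z_t=\theta_t+h_t$,
\[
\langle v,\hat\beta_C(x)-\beta_C\rangle=\frac1T\sum_{t\in A}\theta_tg_t+\frac1T\sum_{t\in A}(g_th_t-\E g_th_t).
\]
The first term is a centered Gaussian with variance at most $36D/T$. The second is covered by Bernstein's inequality with $r=20n\ell\le T$. So the total is $O(\sqrt{Dn\ell/T})$, except with probability $4e^{-20n\ell}$. The unit sphere of $\R^C$ has a $\frac12$-net of size at most $5^{2n}$, and the norm of a vector is at most twice its largest inner product with the net. A union bound proves \eqref{oneuser} for a suitable absolute constant $K_1$.

Now suppose that (i) holds and more than $3nT$ names are unreliable for $A$. We choose pairs $(y_1,C_1),\dots,(y_T,C_T)$ greedily. At step $j$, take an unreliable name $y_j$ outside $\bigcup_{i<j}(C_i\cup\{y_i\})$, together with a candidate set $C_j\not\ni y_j$ for which $F(y_j,C_j)$ occurs. This is possible because each step excludes at most $2n+1\le3n$ names.

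For any fixed sequence of this form, the first $j-1$ events do not depend on the features of $y_j$. Applying \eqref{oneuser} for $j=T,T-1,\dots,1$ shows that all $T$ events occur with probability at most $e^{-10n\ell T}$. There are at most $e^{3n\ell T}$ sequences and at most $Q^T\le e^{nT}$ sets $A$. So the probability that (i) holds and (iii) fails is at most $e^{-6n\ell T}=o(1)$.
\end{proof}

\end{document}
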